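\documentclass[11pt,peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Asymptotically Perfect Codes and Zero Error Capacity for Local Single-Error Channels with Multilevel Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider channels that change a transmitted $d$-tuple of integer levels by at most one vector from a given set $E$. The only assumption is that $E$ is $k$-local: every vector has $L_1$ norm at most $k$, and every coordinate is affected by at most $k$ vectors. Special cases include nearest neighbor errors, single errors with any fixed finite set $M$ of values, and bursts of bounded length and magnitude. We prove that, for fixed $k$, there are codes in $\Z^d$ correcting these errors whose packing density tends to $1$ as $|E|\to\infty$, uniformly in $E$. Neither lattice codes nor perfect codes can give this result. For some sets $M$ of arbitrarily large size, every lattice code has density below $6/|M|$, and for $M=\{1,3,27\}$ no perfect code exists in any dimension. Combined with a linear programming bound, the new codes show that the zero error capacity with $n$ levels is $d\log_2 n-\log_2|E|+o(1)$ when $k$ is fixed and both $n$ and $|E|$ tend to infinity, at arbitrary rates.
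\end{abstract}

\section{Introduction}

The zero error capacity of Shannon~\cite{shannon} is the largest rate at which a channel can be used without any possibility of a decoding error. Shannon bounded it from below by the independence number of the confusion graph, and from above by a linear programming (LP) problem that generalizes the sphere-packing bound. The two bounds differ in general, and the capacity may lie strictly between them~\cite{lovasz}. It is therefore useful to know large classes of channels for which they meet, at least asymptotically.

Nakano and Wadayama~\cite{nw} found such a class. In their Nearest Neighbor Error (NNE) channel, a symbol consists of $d$ cells with $n$ levels each, and at most one cell changes by $\pm1$. For fixed $d$ they proved that the capacity is $d\log_2 n-\log_2(2d+1)+\mathcal{O}(n^{-1})$. Their lower bound comes from the perfect Lee codes~\cite{gw}, which tile $\Z^d$ by the error ball. The NNE channel is the simplest of the limited magnitude models for flash memories~\cite{cassuto}. This raises the question whether the formula depends on the existence of the tiling, or holds for all error models of this kind.

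Codes for more general single errors have mostly been sought among lattices. For a set $M$ of error values, a lattice code is equivalent to a \emph{splitter set}: elements $h_1,\dots,h_d$ of an abelian group such that the products $eh_i$, $e\in M$, are distinct and nonzero. Splitter sets have been studied since the work of Stein~\cite{stein,hamaker,hickerson,steinszabo}, and more recently for flash memories~\cite{klove,schwartz} and for bursts~\cite{weischwartz}. See~\cite{yuan} for the present state of the subject. Perfect or nearly perfect lattice codes are known for particular sets, such as $M=\{1,\dots,k\}$. If $M\cup\{0\}$ is a complete residue system modulo a prime power, one can also lift the asymptotically perfect Hamming-metric codes of Kabatianskii and Panchenko~\cite{kp}. For a general $M$, however, the multiplicative relations among the error values obstruct all dense lattice codes (Theorem~\ref{thm:lattice}).

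In this paper we show that this obstruction disappears for nonlinear codes, and that no arithmetic condition is needed at all. Let $E\subset\Z^d$ be any set of error vectors of $L_1$ norm at most $k$ in which each cell is affected by at most $k$ vectors. Our main result, Theorem~\ref{thm:main}, states that for fixed $k$ and $|E|\to\infty$, the space $\Z^d$ can be partitioned into $(1+o(1))|E|$ codes that correct one error from $E$. Thus the sphere-packing bound is asymptotically tight for every such model. The set $E$ need not have any symmetry, and the cells may interact along any graph of bounded degree. Theorem~\ref{thm:capacity} deduces the zero error capacity when $n$ also tends to infinity. For fixed $n>k$, our bounds leave a gap of at most $\log_2\frac{n}{n-k}+o(1)$ bits.

The new ingredient is a checksum containing floor functions, which prevents proportional errors from having proportional syndromes (Lemma~\ref{lem:floor}). The other ingredients have known sources. Adding a nonlinear function of a linear checksum goes back to Vasil'ev~\cite{vasilev}. Filling a field with multiplicative translates of a pattern is Wilson's cyclotomic method~\cite{wilson}. Lemma~\ref{lem:label} is a nibble argument, similar in purpose to the approximate harmonious labelings in~\cite{egj}. The upper bound uses local degree weights as in~\cite{kk}. A different separation of nonlinear from linear codes, at Hamming distance four, was recently obtained by Yekhanin~\cite{yekhanin}.

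Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:bounds} defines the channels, proves the lower and upper bounds, derives the expression for the capacity, and shows why lattice codes and perfect codes do not suffice. Section~\ref{sec:conclusion} concludes the paper.

\section{Preliminaries}\label{sec:prelim}

We write $[a,b]$ for an interval of integers, unless rational points are explicitly involved, and $\one_i$ for the $i$th unit vector. For an integer vector $v$ and a vector $\xi$ with entries in an abelian group, $v\cdot\xi=\sum_i v_i\xi_i$.

\subsection{Zero error capacity}

Let $W$ be a discrete memoryless channel with finite alphabets. Two distinct inputs are adjacent in the \emph{confusion graph} $G_W$ if some output has positive probability under both. Let $\alpha$ denote the independence number and $G^j$ the $j$th strong power of $G$. The zero error capacity is
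\[
\Gamma(W)=\log_2\Theta(G_W),\qquad \Theta(G)=\lim_{j\to\infty}\alpha(G^j)^{1/j}.
\]

\begin{Theorem}[\cite{shannon}]\label{thm:shannon}
Let $\omega$ be a nonnegative function on the outputs such that $\sum_{y:W(y|x)>0}\omega(y)\ge1$ for every input $x$. Then
\[
\alpha(G_W)\le\Theta(G_W)\le\sum_y\omega(y).
\]
\end{Theorem}

\subsection{Cosets in finite fields}

The next statement is a standard consequence of Weil's bound \cite[Theorem 5.41]{ln}. It is obtained by expanding the indicator function of each coset in multiplicative characters.

\begin{Theorem}\label{thm:weil}
Let $H$ be a subgroup of index $m$ in $\F_q^*$. Let $a_1,\dots,a_t\in\F_q$ be distinct, and let $C_1,\dots,C_t$ be cosets of $H$. Then at least $q/m^t-t\sqrt q$ elements $x\in\F_q$ satisfy $x-a_j\in C_j$ for all $j$.
\end{Theorem}

We also use the prime number theorem for arithmetic progressions: if $\gcd(a,m)=1$ and $\eps>0$, then for all large $x$ there is a prime congruent to $a$ modulo $m$ between $x$ and $(1+\eps)x$.

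\subsection{Matchings and concentration}

In a hypergraph, the degree of a vertex is the number of edges containing it. The codegree of two distinct vertices is the number of edges containing both. A matching is a set of disjoint edges.

\begin{Theorem}[\cite{ps,kahn}]\label{thm:ps}
For every $k$ and $\gamma>0$ there are $\delta>0$ and $D_0$ with the following property. Let $D\ge D_0$, and suppose that a hypergraph has edges of size at most $k+1$, degrees at most $D$, and codegrees at most $\delta D$. Then its edges can be partitioned into at most $(1+\gamma)D$ matchings.
\end{Theorem}

A \emph{local count} is a sum of $\mathcal{O}(N)$ indicator random variables, each of which is independent of all but $\mathcal{O}(1)$ of the others. Its variance is $\mathcal{O}(N)$. By Chebyshev's inequality, given a bounded number of local counts and $N$ large, there is an outcome in which none of them exceeds its mean by more than $N^{2/3}$.

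\section{Bounds on zero error capacity of local error channels}\label{sec:bounds}

\subsection{Local error channel}

The coordinates of $\Z^d$ are called \emph{cells}. Throughout, $k\ge2$.

\begin{Definition}
A finite set $E\subset\Z^d\setminus\{0\}$ is \emph{$k$-local} if every $v\in E$ satisfies $\sum_i|v_i|\le k$, and every cell lies in the support of at most $k$ members of $E$.
\end{Definition}

\begin{Definition}
A channel $W:[0,n-1]^d\to[0,n-1]^d$ is an \emph{$(E,n)$-channel} if
\[
W(y|x)>0\iff y-x\in E\cup\{0\}.
\]
\end{Definition}

For a finite set $M$ of nonzero integers, put
\[
E_d(M)=\{e\one_i: e\in M,\ i\in[1,d]\}.
\]
This set is $k$-local for a $k$ that depends only on $M$, and $M=\{1,-1\}$ gives the NNE channel. Bursts of bounded length and magnitude, in a row or in an array of cells, also form $k$-local sets with $k$ independent of $d$.

\begin{Definition}
A set $\mathcal{C}\subset\Z^d$ is a \emph{code} for $E$ if the sets $x+(E\cup\{0\})$, $x\in\mathcal{C}$, are pairwise disjoint. It is \emph{perfect} if they also cover $\Z^d$. The \emph{packing density} of a periodic code is $|E|+1$ times its density in $\Z^d$. A map $\phi$ on $\Z^d$ is a \emph{checksum} for $E$ if, for every $y\in\Z^d$, the values $\phi(y-v)$, $v\in E\cup\{0\}$, are distinct.
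\end{Definition}

Every fiber of a checksum is a code. A checksum takes at least $|E|+1$ values, and no packing density exceeds $1$.

Given a $k$-local set, call two cells adjacent if they lie in a common support. Each cell has at most $k(k-1)$ neighbors. Hence the cells can be colored greedily with $1,\dots,k^4$ so that distinct cells at distance at most two have different colors. We call this an \emph{admissible coloring}. If the cells in the support of a nonzero vector have different colors, we say that the vector \emph{ends} at the one with the largest color.

\subsection{Lower bound on zero error capacity}

We construct a checksum from three lemmas. The first separates errors of different magnitudes. Let $r$ be the number of prime powers in $[2,k]$.

\begin{Lemma}\label{lem:floor}
There are a map $\beta:\Z\to\Z^r$ and pairwise distinct cosets $\Lambda_1,\dots,\Lambda_k$ of $\Z^r$ in $\mathbb{Q}^r$, with $a\Lambda_a\subset\Z^r$ for each $a$, such that
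\[
\theta(e,s):=\frac{\beta(s)-\beta(s-e)}{e}\in\Lambda_{|e|}
\]
for all $s\in\Z$ and $1\le|e|\le k$. All coordinates of $\theta(e,s)$ lie between $0$ and $k!$. Moreover, $\beta$ is periodic modulo every positive integer.
\end{Lemma}

\begin{proof}
For a prime power $t\le k$, let $\lambda_t$ be the least common multiple of the integers in $[1,k]$ that are not divisible by $t$. Then $\lambda_t\le k!$, and $t\nmid\lambda_t$ because $t$ is a prime power. Put
\[
\beta_t(s)=\lambda_t\lfloor s/t\rfloor .
\]
If $t\mid e$, the $t$-coordinate of $\theta(e,s)$ equals $\lambda_t/t$, which is not an integer. If $t\nmid e$, then $e\mid\lambda_t$, and this coordinate is an integer.

Let $\Lambda_a$ be the coset of the vector whose $t$-coordinate is $\lambda_t/t$ when $t\mid a$ and $0$ otherwise. Then $\theta(e,s)\in\Lambda_{|e|}$ and $a\Lambda_a\subset\Z^r$. A positive integer is determined by the prime powers dividing it, so the cosets are distinct. Finally, $(\lfloor s/t\rfloor-\lfloor(s-e)/t\rfloor)/e$ lies between $0$ and $1$, and $\beta$ has period $k!\,P$ modulo $P$.
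\end{proof}

As an example, take $L$ cells and $M=\{1,2\}$, and consider
\[
s=\sum_{w=1}^L x_w,\qquad z=\sum_{w=1}^L wx_w+\lfloor s/2\rfloor .
\]
An error of value $2$ in cell $w$ changes $(s,z)$ by $2(1,w+\frac12)$. An error of value $1$ changes it by $(1,w)$ or $(1,w+1)$, and the receiver can tell which from the parity of the received sum. Thus $2L$ errors produce only $2L+1$ possible changes, and no two of these changes are proportional. With a linear checksum, the two errors in one cell would always give proportional changes.

The second lemma shows that non-proportional linear forms can be sent into arbitrary prescribed cosets by a local random rule.

\begin{Lemma}\label{lem:steer}
For all $K\ge2$ and $m\ge1$ there are $p_0$ and $R$ with the following property. Let $\F$ be a finite field of characteristic at least $p_0$, and let $H$ be a subgroup of index $m$ in $\F^*$. Let $\mathcal{F}\subset\Z^J$ be a $K$-local set of pairwise non-proportional vectors, and let a coset $C_f$ of $H$ be given for each $f\in\mathcal{F}$. Then there is a random vector $\xi\in\F^J$ such that:
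\begin{enumerate}
\item[(a)] $f\cdot\xi\in C_f$ for every $f\in\mathcal{F}$;
\item[(b)] $h\xi$ has the same distribution as $\xi$ for every $h\in H$;
\item[(c)] $\xi$ is generated from independent random seeds, one for each cell, and $\xi_j$ depends only on the seeds of the cells, and the cosets of the vectors, within distance $R$ of $j$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix an admissible coloring. If distinct $f,f'\in\mathcal{F}$ end at the same cell $j$, call $f'_jf-f_jf'$ a \emph{derived} vector. It is nonzero, and its entries have absolute value at most $2K^2$. Its support consists of neighbors of $j$ of smaller color, so it ends at such a neighbor. At most $K^4$ derived vectors end at any given cell. We take $p_0>2K^2$.

Choose the entries of $\xi$ in increasing order of color. Use the seed of $j$ to choose $\xi_j$ uniformly among the values for which
\begin{enumerate}
\item[(i)] $f\cdot\xi\in C_f$ for every $f\in\mathcal{F}$ ending at $j$, and
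\item[(ii)] $g\cdot\xi\ne0$ for every derived vector $g$ ending at $j$.
\end{enumerate}
Apart from $\xi_j$, these conditions involve only entries of smaller color within distance two of $j$. This gives (c).

We check that a permitted value exists. For $f$ ending at $j$, write $f\cdot\xi=f_j(\xi_j-a_f)$. For two such vectors,
\[
(f'_jf-f_jf')\cdot\xi=f_jf'_j(a_{f'}-a_f),
\]
which is nonzero by (ii) at an earlier step. Hence the $a_f$ are distinct. By Theorem~\ref{thm:weil}, at least $|\F|/m^K-K\sqrt{|\F|}$ values satisfy (i). Condition (ii) excludes at most $K^4$ of them. So a value remains if $p_0$ is large, and (a) holds.

Multiplying all earlier entries by $h\in H$ multiplies the set of permitted values by $h$. This gives (b) by induction.
\end{proof}

The third lemma distinguishes the members of each of a bounded number of classes by a linear checksum of almost optimal size.

\begin{Lemma}\label{lem:label}
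Fix $k$, $C$ and $0<\eps\le1$, and let $u$ be sufficiently large. Let $\cR\subset\Z^d$, with $d\le Cu$, be a $k$-local set of pairwise non-proportional vectors with an admissible coloring. Suppose that $\cR$ is partitioned into at most $C$ classes of size at most $u$, and that the members of each class end at distinct cells of a single color. Then there are an abelian group $V$, with $|V|\le(1+\eps)u$ and $\gcd(|V|,k!)=1$, and a vector $\zeta\in V^d$ such that $\rho\mapsto\rho\cdot\zeta$ is injective on each class.
\end{Lemma}

\begin{proof}
Choose an integer $m\ge16k^2/\eps$, and then $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
k^2(k+1)^{k^4}C\gamma<\frac1{2m^k}.
\end{equation}
Take $\delta$ from Theorem~\ref{thm:ps}, and a prime $p>\max(2k^2,2C/\delta)$. For large $u$ there is a prime $Q\equiv1\pmod m$ between $(1+\eps/2)u/p$ and $(1+\eps)u/p$. Put $V=\F_p\times\F_Q$.

Let $H$ be the subgroup of index $m$ in $\F_Q^*$. We reserve the set $Z=\bigcup_{1\le|a|\le k}aH$ and put
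\[
D=Q-k|Z|\ge(1-\eps/8)Q\ge(1+\eps/4)u/p .
\]

\emph{Tentative first coordinates.} Choose $\zeta'\in\F_p^d$ uniformly. The \emph{subclass} of $\rho$ is the pair consisting of its class and $\rho\cdot\zeta'$. Since $p>2k^2$, distinct members of $\cR$ are linearly independent modulo $p$. Their values are therefore uniform and pairwise independent. At most one member of each class ends at a given cell. The quantities below are local counts, so we can fix $\zeta'$ such that:
\begin{itemize}
\item every subclass has at most $u/p+u^{2/3}\le D$ members;
\item for any two distinct subclasses, the number of cells at which members of both end is at most $d/p^2+u^{2/3}\le\delta D$.
\end{itemize}

\emph{Assignment by colors.} We define $\zeta_i$ in increasing order of color. Some cells will be declared \emph{exceptional}; every other cell keeps the first coordinate $\zeta'_i$. A cell at which no vector ends receives $(\zeta'_i,0)$. Among the remaining cells of the current color, call $i$ \emph{regular} if no vector ending at $i$ contains an exceptional cell.

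Let $i$ be regular. If we set $\zeta_i=(\zeta'_i,x)$, then each $\rho$ ending at $i$ receives a second coordinate $\rho(x)\in\F_Q$, and $x\mapsto\rho(x)$ is a bijection. At least $D$ values of $x$ put none of these second coordinates in $Z$. Select exactly $D$ of them, and for each one form the edge
\[
\{i\}\cup\{(\text{subclass of }\rho,\ \rho(x)):\rho\text{ ends at }i\}.
\]
In the resulting hypergraph, regular cells have degree $D$, and all other vertices have degree at most $D$. A cell and another vertex have codegree at most $1$. Two vertices that are not cells have codegree at most $\delta D$.

By Theorem~\ref{thm:ps}, some matching contains at least a $1/((1+\gamma)D)$ fraction of the edges. It therefore covers all but at most $\gamma d$ regular cells. Give the covered cells the values specified by the matching. Declare the cells of this color that are still unassigned to be exceptional.

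Let $n_c$ be the number of exceptional cells among the first $c$ colors. An exceptional cell lies in at most $k$ supports, so $n_c\le(k+1)n_{c-1}+\gamma d$. Thus the number of exceptional cells is never more than
\[
n^*=(k+1)^{k^4}\gamma Cu .
\]

Before passing to the next color, assign values to the new exceptional cells one at a time. For each $\rho$ ending at such a cell $i$, we require that $\rho\cdot\zeta$ lie in $\F_p\times Z$ and differ from the values of all vectors ending at previously treated exceptional cells.

If $x$ is the second coordinate of $\zeta_i$, then the second coordinate of $\rho\cdot\zeta$ has the form $\rho_i(x-a_\rho)$. It lies in $Z$ whenever $x-a_\rho\in H$. Apply Theorem~\ref{thm:weil} to the distinct elements among the $a_\rho$. At least $p(Q/m^k-k\sqrt Q)\ge u/(2m^k)$ elements of $V$ meet the first requirement. The second requirement excludes at most $k^2n^*$ elements, which is fewer by~\eqref{eq:gamma}. Hence a choice is always possible.

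\emph{Injectivity.} Two members of one class end at distinct cells of the same color. Suppose both cells were covered by the matching. Then either their subclasses differ, and so do their first coordinates, or their second coordinates differ by the matching property. If exactly one cell is exceptional, the set $Z$ separates the two values. If both are exceptional, the values differ by construction.
\end{proof}

We can now prove the main theorem.

\begin{Theorem}\label{thm:main}
For every $k\ge2$ and $\eps>0$ there is $N_0$ such that every $k$-local set $E\subset\Z^d$ with $|E|\ge N_0$ has a periodic checksum taking at most $(1+\eps)|E|$ values. In particular, $E$ has a periodic code of packing density at least $1/(1+\eps)$.
\end{Theorem}

\begin{proof}
Let $N=|E|$. It suffices to obtain $(1+\eps)^6N$ values for each $0<\eps\le1$. Cells that lie in no support can be ignored, so we assume $d\le kN$. The constants $L,m,P,m',q$ below are chosen in this order, and depend only on $k$ and $\eps$. Finally $N$ is taken large.

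\emph{Step 1: Rays and types.} Each $v\in E$ can be written uniquely as $v=e\rho$, where $e\in\Z$ and $\rho$ is a primitive integer vector whose first nonzero entry is positive. Call these vectors $\rho$ \emph{rays}, and let $\cR$ be the set of rays. It is $k$-local, and its members are pairwise non-proportional. Put $M_\rho=\{e:e\rho\in E\}$.

Fix an admissible coloring. List the support of a ray $\rho$ as $i_1,\dots,i_\ell$ in increasing order of color. The \emph{type} $\tau$ of $\rho$ consists of the colors of these cells, the entries $a_j=\rho_{i_j}$, and the set $M_\tau=M_\rho$. The number of possible types is bounded in terms of $k$. Two rays of the same type that share a cell are equal, because the coloring is admissible. If $N_\tau$ rays have type $\tau$, then
\begin{equation}\label{eq:total}
\sum_\tau N_\tau|M_\tau|=N .
\end{equation}

\emph{Step 2: Syndrome forms.} Choose $L$ with $(1+k!/L)^{rk}\le1+\eps$. Let $B_a$ be the set of points of $\Lambda_a$ all of whose coordinates lie between $1$ and $L+k!$. For a type $\tau$, put
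\[
\cL_\tau=\{(e,z):e\in M_\tau,\ z=(z_1,\dots,z_\ell),\ z_j\in B_{|ea_j|}\}.
\]
Since $|B_a|\le(L+k!)^r$, we have
\begin{equation}\label{eq:Lsize}
|\cL_\tau|\le(1+\eps)|M_\tau|L^{r\ell}.
\end{equation}

Attach to each cell $i$ a vector $g_i$ of $r+1$ variables, and write $\bg_\rho=(g_{i_1},\dots,g_{i_\ell})$. For $(e,z)\in\cL_\tau$, define
\[
f_{\tau,e,z}(\bg_\rho)=\sum_{j=1}^\ell ea_j(1,z_j)\cdot g_{i_j}.
\]
This linear form has integer coefficients, by Lemma~\ref{lem:floor}.

Suppose that the forms belonging to $(\rho,e,z)$ and $(\rho',e',z')$ are proportional. The coefficients of the first variables of the cells give $\rho=\rho'$. The other coefficients then give $z=z'$. Thus $z_1$ lies in both $\Lambda_{|ea_1|}$ and $\Lambda_{|e'a_1|}$, and so $e'=\pm e$. If we keep one form from each opposite pair, we therefore obtain pairwise non-proportional forms. Their coefficient vectors form a $K$-local set, where $K$ depends only on $k$ and $L$.

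\emph{Step 3: The first field.} Let $m$ be an even common multiple of the numbers $|\cL_\tau|$ over all possible types. Choose a prime $P\equiv m+1\pmod{2m}$ that is large enough for Lemma~\ref{lem:steer} and satisfies $P/(P-1)\le1+\eps$. Let $H$ be the subgroup of index $m$ in $\F_P^*$. Its order is odd, so its cosets fall into $m/2$ pairs $\{C,-C\}$. For each $\tau$ we can therefore choose a bijection
\[
\pi_\tau:[1,m/|\cL_\tau|]\times\cL_\tau\longrightarrow\F_P^*/H
\]
such that $\pi_\tau(b,-e,z)=-\pi_\tau(b,e,z)$ whenever both $e$ and $-e$ belong to $M_\tau$.

Give each ray $\rho$ of type $\tau$ an index $b_\rho\in[1,m/|\cL_\tau|]$, distributing these indices as evenly as possible. By Lemma~\ref{lem:steer}, there are random vectors $g_i\in\F_P^{r+1}$ such that
\begin{equation}\label{eq:coset}
f_{\tau,e,z}(\bg_\rho)\in\pi_\tau(b_\rho,e,z)
\end{equation}
for every ray $\rho$ of type $\tau$ and every $(e,z)\in\cL_\tau$.

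For given $\tau$ and $b$, consider the tuples $\bg$ that satisfy $f_{\tau,e,z}(\bg)\in\pi_\tau(b,e,z)$ for all $(e,z)\in\cL_\tau$. The group $H$ acts freely on them by scalar multiplication. We regard $\tau$ and $b$ as part of the data of an orbit $O$. Within one orbit, the value of any single form $f_{\tau,e,z}$ determines the tuple.

Let $O_\rho$ be the orbit of $\bg_\rho$, and let $\mu(O)$ be the expected number of rays with $O_\rho=O$. For fixed $\tau$ and $b$ there are at most $P^{(r+1)k}$ orbits, and
\begin{equation}\label{eq:mu}
\sum_O\mu(O)\le N_\tau|\cL_\tau|/m+1 .
\end{equation}

\emph{Step 4: The second field.} Let $C_0$ be $P^{(r+1)k}+1$ times the number of possible types. Choose an integer $m'$ with $C_0+m'/(1+\eps)\le m'$. Let $q=p^2$, where $p\equiv-1\pmod{m'}$ is a prime. We take $p>k$, large enough for Lemma~\ref{lem:steer}, and such that $q/(q-1)\le1+\eps$.

Let $H'$ be the subgroup of index $m'$ in $\F_q^*$, and call its cosets \emph{zones}. Since $p-1$ divides $|H'|$, the subgroup $H'$ contains $\F_p^*$. In particular it contains every $e$ with $1\le|e|\le k$. Put
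\[
u=\frac{(1+\eps)^2N}{(P-1)(q-1)} .
\]

We allot to each orbit $O$ a set $\Sigma(O)$ of zones, with
\[
|\Sigma(O)|=1+\left\lfloor\frac{\mu(O)}{u\,|H|\,|H'|\,L^{r\ell}}\right\rfloor .
\]
Different types must use disjoint sets of zones. So must different orbits with the same $\tau$ and $b$. Orbits with the same $\tau$ and different $b$ may share zones. Thus a type needs only the maximum over $b$ of $\sum_O|\Sigma(O)|$ zones. By \eqref{eq:total}, \eqref{eq:Lsize} and \eqref{eq:mu}, and since $u\ge1$, the total number needed is at most
\[
C_0+\frac{(1+\eps)N}{u\,m\,|H|\,|H'|}=C_0+\frac{m'}{1+\eps}\le m'.
\]
Hence the allotment is possible.

Given the $g_i$, let each ray $\rho$ independently choose a uniform zone from $\Sigma(O_\rho)$. Apply Lemma~\ref{lem:steer} to $\cR$, with new seeds. This gives a random $\xi\in\F_q^d$ such that $\rho\cdot\xi$ lies in the zone chosen by $\rho$. Independently of everything else, let each cell choose a uniform point $w_i\in[1,L]^r$. Write $\bw_\rho=(w_{i_1},\dots,w_{i_\ell})$.

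\emph{Step 5: Classes.} The \emph{class} of a ray $\rho$ of type $\tau$ is
\[
(\tau,\ \bg_\rho,\ \bw_\rho,\ \rho\cdot\xi).
\]
The number of possible classes is bounded in terms of $k$ and $\eps$.

Fix a possible class $(\tau,\bg,\bw,\eta)$. The pair $(\tau,\bg)$ determines $b$ and the orbit $O$. By Lemma~\ref{lem:steer}(b), the expected number of rays of type $\tau$ with $\bg_\rho=\bg$ is $\mu(O)/|H|$. Such a ray chooses the zone of $\eta$ with probability at most $1/|\Sigma(O)|$. Given all the $g_i$ and all chosen zones, $\rho\cdot\xi$ is uniform on its zone, again by (b). Hence the expected size of the class is at most
\[
\frac{\mu(O)}{|H|\,|\Sigma(O)|\,|H'|\,L^{r\ell}}\le u .
\]

By Lemma~\ref{lem:steer}(c), the class of a ray depends only on independent seeds within a bounded distance of it. The class sizes are therefore local counts. Fix an outcome in which all of them are at most $u+N^{2/3}\le(1+\eps)u$.

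Rays of one class have the same type, so they end at distinct cells of one color. By Lemma~\ref{lem:label}, there are a group $V$, with $|V|\le(1+\eps)^2u$ and $\gcd(|V|,k!)=1$, and a vector $\zeta\in V^d$ such that $\rho\cdot\zeta$ determines $\rho$ within its class.

\emph{Step 6: The checksum.} For a color $c$ and $g\in\F_P^{r+1}$, let $s_{c,g}(x)$ be the integer sum of $x_i$ over the cells $i$ of color $c$ with $g_i=g$. Define
\[
\phi_1(x)=\sum_i x_i\,(1,w_i)\cdot g_i+\sum_{c,g}\bigl(0,\beta(s_{c,g}(x))\bigr)\cdot g ,
\]
\[
\phi(x)=\bigl(\phi_1(x),\ x\cdot\xi,\ x\cdot\zeta\bigr)\in\F_P\times\F_q\times V .
\]
The map $\phi$ is periodic, and it takes at most $Pq|V|\le(1+\eps)^6N$ values.

It remains to show that $y$ and
\[
(\Delta_1,\Delta_2,\Delta_3)=\phi(y)-\phi(y-v)
\]
determine $v\in E\cup\{0\}$. Let $v=e\rho\in E$, where $\rho$ has type $\tau$ and colors $c_1,\dots,c_\ell$. These colors are distinct, so the cells in the support of $v$ affect different sums $s_{c,g}$. By Lemma~\ref{lem:floor},
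\begin{equation}\label{eq:z}
\Delta_1=f_{\tau,e,z}(\bg_\rho),\qquad
z_j=w_{i_j}+\theta\bigl(ea_j,\ s_{c_j,g_{i_j}}(y)\bigr)\in B_{|ea_j|}.
\end{equation}
Also $\Delta_2=e\,(\rho\cdot\xi)$ and $\Delta_3=e\,(\rho\cdot\zeta)$. By \eqref{eq:coset} we have $\Delta_1\ne0$, which distinguishes $v$ from $0$. We recover $v$ as follows.
\begin{enumerate}
\item Since $e\in H'$, the element $\Delta_2$ lies in the zone chosen by $\rho$. This zone determines $\tau$.
\item By \eqref{eq:coset} and the bijectivity of $\pi_\tau$, the coset $\Delta_1H$ determines $b_\rho$, $e$ and $z$.
\item The zone, $\tau$ and $b_\rho$ determine $O_\rho$. The value $\Delta_1$ then determines $\bg_\rho$ within $O_\rho$.
\item The terms $\theta(\cdot,\cdot)$ in \eqref{eq:z} can now be computed from $y$. This gives $\bw_\rho$.
\item The quotient $\Delta_2/e$ gives $\rho\cdot\xi$, so the class of $\rho$ is known. Finally, $\Delta_3/e$ determines $\rho$.
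\end{enumerate}
Thus $\phi$ is a checksum. Its densest fiber is the required code.
\end{proof}

The lower bound on the capacity follows at once.

\begin{Theorem}\label{thm:lower}
Let $E$ be $k$-local with $|E|\ge N_0(k,\eps)$, and let $W$ be an $(E,n)$-channel. Then
\[
\Theta(G_W)\ge\alpha(G_W)\ge\frac{n^d}{(1+\eps)|E|}.
\]
\end{Theorem}

\begin{proof}
Some fiber of the checksum in Theorem~\ref{thm:main} contains at least $n^d/((1+\eps)|E|)$ points of $[0,n-1]^d$. These points form an independent set of $G_W$.
\end{proof}

\subsection{Upper bound on zero error capacity}

When $d$ is much larger than $n$, almost every input has some cells at an extreme level. We therefore use weights that depend on the number of errors that can actually occur.

\begin{Theorem}\label{thm:upper}
For every $k\ge2$ and $\eps>0$ there is $N_1$ with the following property. If $E$ is $k$-local, $|E|\ge N_1$ and $n>k$, then every $(E,n)$-channel $W$ satisfies
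\[
\Theta(G_W)\le\frac{(1+\eps)\,n^d}{(1-k/n)|E|}.
\]
\end{Theorem}

\begin{proof}
Let $N=|E|$, and let $\nu(x)\ge1$ be the number of outputs that can be reached from $x$. Changing one cell changes $\nu$ by at most $k$. Hence $\nu(y)\le\nu(x)+k^2$ whenever $W(y|x)>0$. The weights
\[
\omega(y)=\frac1{\max(1,\nu(y)-k^2)}
\]
therefore satisfy the hypothesis of Theorem~\ref{thm:shannon}.

Let $y$ be uniform on $[0,n-1]^d$. For $v\in E$, the point $y+v$ stays in this box with probability $\prod_i(1-|v_i|/n)\ge1-k/n$. So the mean of $\nu(y)$ is at least $\bar\nu=(1-k/n)N$, and $\bar\nu\ge N/(k+1)$. At most $kN$ cells affect $\nu$. McDiarmid's inequality~\cite{mcdiarmid} gives
\[
\Pr\bigl(\nu(y)<\bar\nu-N^{2/3}\bigr)\le\exp(-2N^{1/3}/k^3).
\]
Consequently
\[
n^{-d}\sum_y\omega(y)\le\frac1{\bar\nu-N^{2/3}-k^2}+\exp(-2N^{1/3}/k^3)\le\frac{1+\eps}{\bar\nu}
\]
for all sufficiently large $N$, uniformly in $n>k$.
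\end{proof}

\subsection{Asymptotic expression for the zero error capacity}

\begin{Theorem}\label{thm:capacity}
Fix $k\ge2$. Let $W$ be an $(E,n)$-channel, where $E\subset\Z^d$ is $k$-local and $n>k$. Then
\[
-o(1)\le\Gamma(W)-\bigl(d\log_2n-\log_2|E|\bigr)\le\log_2\frac n{n-k}+o(1),
\]
where $o(1)\to0$ as $|E|\to\infty$, uniformly in $d$, $n$ and $E$. In particular, if $n$ and $|E|$ both tend to infinity, then
\[
\Gamma(W)=d\log_2n-\log_2|E|+o(1).
\]
\end{Theorem}

\begin{proof}
Take logarithms in Theorems~\ref{thm:lower} and~\ref{thm:upper}, and let $\eps\to0$.
\end{proof}

For example, for every fixed nonempty finite set $M$ of error values, the channel with one erroneous cell has capacity $d\log_2n-\log_2(d|M|)+o(1)$ as $n,d\to\infty$. The lower bound uses the channel only once. In this regime, coding across several symbols therefore gains only $o(1)$ bits per symbol.

\subsection{Lattice codes and perfect codes}

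We finally show that the usual methods cannot prove Theorem~\ref{thm:main}, even for errors in a single cell.

\begin{Theorem}\label{thm:lattice}
For every $m\ge2$ there is a set $M$ of $2m$ positive integers such that, for every $d$, every lattice code for $E_d(M)$ has packing density less than $6/|M|$.
\end{Theorem}

\begin{proof}
Let $M=\{2^s:s\in S\}$, where
\[
S=\{m^2+j:0\le j<m\}\cup\{m^2+jm:1\le j\le m\}.
\]
Every integer in $[0,m^2]$ is a difference of two elements of $S$. Let $\mathcal{C}$ be a lattice code, and let $h_i$ be the class of $\one_i$ in $\Z^d/\mathcal{C}$. The elements $2^sh_i$, for $s\in S$ and $i\in[1,d]$, are distinct.

We claim that the elements $2^jh_i$, for $j\in[0,m^2]$ and $i\in[1,d]$, are distinct as well. Suppose that $2^jh_i=2^{j'}h_{i'}$ with $j\ge j'$. Write $j-j'=s-s'$ with $s,s'\in S$. Since $s\ge j$, we may multiply by $2^{s-j}$ and obtain $2^sh_i=2^{s'}h_{i'}$. Hence $i=i'$ and $s=s'$, and so $j=j'$.

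Thus $\mathcal{C}$ has index at least $d(m^2+1)$. Its packing density is at most
\[
\frac{2md+1}{d(m^2+1)}<\frac3m=\frac6{|M|}.\qedhere
\]
\end{proof}

The set $\{1,3,27\}$ is a classical example of a set that splits no finite abelian group~\cite{steinszabo}. The same set rules out nonlinear perfect codes. We use the dilation lemma~\cite{szegedy,gt}: if the translates of a finite set $T$ by $\mathcal{C}$ tile $\Z^d$, and the prime $p$ does not divide $|T|$, then the translates of $pT$ by $\mathcal{C}$ also tile $\Z^d$.

\begin{Theorem}\label{thm:perfect}
There is no perfect code for $E_d(\{1,3,27\})$, for any $d\ge1$.
\end{Theorem}

\begin{proof}
Suppose that $\mathcal{C}$ is perfect, and let $T=E_d(\{1,3,27\})\cup\{0\}$. Since $|T|=3d+1$, the set $3^jT$ tiles with $\mathcal{C}$ for every $j\ge0$. Fix $y\notin\mathcal{C}$, and let $a_j$ be the number of cells $i$ with $y-3^j\one_i\in\mathcal{C}$. Then
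\[
a_j+a_{j+1}+a_{j+3}=1\qquad(j\ge0).
\]
Choose $j\ge3$ with $a_j=1$. The equations numbered $j$, $j-1$ and $j-3$ give $a_{j+1}=a_{j-1}=a_{j-2}=0$. This contradicts the equation numbered $j-2$.
\end{proof}

The bound on the number of errors affecting a cell cannot be omitted from Theorem~\ref{thm:main}. Consider $E=\{\one_i+\one_j:i\le j\}$. All differences of the $d^2-d+1$ vectors $\one_i-\one_j$ lie in $E-E$. Hence every code for $E$ has density at most $1/(d^2-d+1)$ in $\Z^d$, and packing density at most $1/2+o(1)$.

\section{Conclusion}\label{sec:conclusion}

For fixed $k$, every sufficiently large $k$-local set of additive errors admits codes in $\Z^d$ of packing density arbitrarily close to $1$. The agreement between the zero error capacity and the sphere-packing bound, found in~\cite{nw} for nearest neighbor errors, thus holds asymptotically for all these channels as the number of levels grows. It does not require a perfect code or a dense lattice code.

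Two limitations remain. The proof is an existence proof, and the threshold $N_0$ that it gives is very large. Also, for a fixed number of levels we have not determined whether codes can exploit the errors that become impossible at the extreme levels. This accounts for the term $\log_2\frac n{n-k}$ in Theorem~\ref{thm:capacity}.

\begin{thebibliography}{99}

\bibitem{shannon} C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

\bibitem{lovasz} L. Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, pp.~1--7, 1979.

\bibitem{nw} T. Nakano and T. Wadayama, ``On zero error capacity of nearest neighbor error channels with multilevel alphabet,'' arXiv:1701.08492, 2017.

\bibitem{gw} S. W. Golomb and L. R. Welch, ``Perfect codes in the Lee metric and the packing of polyominoes,'' \emph{SIAM J. Appl. Math.}, vol.~18, pp.~302--317, 1970.

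\bibitem{cassuto} Y. Cassuto, M. Schwartz, V. Bohossian, and J. Bruck, ``Codes for asymmetric limited-magnitude errors with application to multilevel flash memories,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~4, 2010.

\bibitem{stein} S. K. Stein, ``Factoring by subsets,'' \emph{Pacific J. Math.}, vol.~22, pp.~523--541, 1967.

\bibitem{hamaker} W. Hamaker and S. Stein, ``Splitting groups by integers,'' \emph{Proc. Amer. Math. Soc.}, vol.~46, pp.~322--324, 1974.

\bibitem{hickerson} D. Hickerson and S. Stein, ``Abelian groups and packing by semicrosses,'' \emph{Pacific J. Math.}, vol.~122, pp.~95--109, 1986.

\bibitem{steinszabo} S. Stein and S. Szab\'o, \emph{Algebra and Tiling}. Mathematical Association of America, 1994.

\bibitem{klove} T. Kl{\o}ve, J. Luo, I. Naydenova, and S. Yari, ``Some codes correcting asymmetric errors of limited magnitude,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~11, 2011.

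\bibitem{schwartz} M. Schwartz, ``Quasi-cross lattice tilings with applications to flash memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~4, 2012.

\bibitem{weischwartz} H. Wei and M. Schwartz, ``Perfect codes correcting a single burst of limited-magnitude errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~2, 2023.

\bibitem{yuan} Z. Yuan, T. Chen, R. Feng, and G. Ge, ``New results on limited magnitude error correcting codes,'' arXiv:2607.05026, 2026.

\bibitem{kp} G. A. Kabatianskii and V. I. Panchenko, ``Unit sphere packings and coverings of the Hamming space,'' \emph{Probl. Inf. Transm.}, vol.~24, no.~4, pp.~261--272, 1988.

\bibitem{vasilev} Yu. L. Vasil'ev, ``On nongroup close-packed codes,'' \emph{Probl. Kibernet.}, vol.~8, 1962.

\bibitem{wilson} R. M. Wilson, ``Cyclotomy and difference families in elementary abelian groups,'' \emph{J. Number Theory}, vol.~4, pp.~17--47, 1972.

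\bibitem{egj} S. Ehard, S. Glock, and F. Joos, ``A rainbow blow-up lemma for almost optimally bounded edge-colourings,'' \emph{Forum Math. Sigma}, vol.~8, 2020.

\bibitem{kk} A. A. Kulkarni and N. Kiyavash, ``Nonasymptotic upper bounds for deletion correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~8, 2013.

\bibitem{yekhanin} S. Yekhanin, ``Nonlinear fixed-distance codes via real lifts of moment configurations,'' arXiv:2610.19960, 2026.

\bibitem{ln} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed. Cambridge University Press, 1997.

\bibitem{ps} N. Pippenger and J. Spencer, ``Asymptotic behavior of the chromatic index for hypergraphs,'' \emph{J. Combin. Theory Ser. A}, vol.~51, pp.~24--42, 1989.

\bibitem{kahn} J. Kahn, ``Asymptotically good list-colorings,'' \emph{J. Combin. Theory Ser. A}, vol.~73, pp.~1--59, 1996.

\bibitem{mcdiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, pp.~148--188.

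\bibitem{szegedy} M. Szegedy, ``Algorithms to tile the infinite grid with finite clusters,'' in \emph{Proc. 39th IEEE Symp. Foundations of Computer Science}, 1998, pp.~137--145.

\bibitem{gt} R. Greenfeld and T. Tao, ``The structure of translational tilings in $\Z^d$,'' \emph{Discrete Analysis}, 2021:16.

\end{thebibliography}

\end{document}
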